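\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\GC}{\mathcal{G}^C}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\nr}[1]{|#1|_\rho}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\title{The Price of Stabilizing Unknown Networked Systems\\ over Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much amplification is unavoidable when a network of agents must stabilize an unknown linear system while an adversary chooses the disturbances and delays or drops messages. The agents share a clock and know the set of possible message schedules. They know the dimensions, a bound on the system matrices, and a gain and decay rate that would be achievable over the same network with a known model. If a bound on the disturbances is also known, one controller achieves a gain that is singly exponential in the problem size, for every shift-invariant set of schedules. Without a disturbance bound, a singly exponential input-to-state gain is still achievable on any graph whose links have bounded delay. With neither bound, the worst-case optimal gain is doubly exponential. In particular, there are scalar plants with $4q+3$ agents for which the known-model gain is at most $4^{q+2}$, while every deterministic controller that does not know the model has gain at least $2^{2^q-2}$. The results concern achievable gains; the controllers are not claimed to be computationally efficient.
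\end{abstract}

\section{Introduction}
The controllers of a large networked system rarely have an accurate model of it, and the links between them rarely deliver every message on time. Each difficulty has a mature theory. For a single agent with an unknown linear model, stabilization under adversarial disturbances costs a transient that is exponential in the size of the problem \cite{chen}. For a known model, the obstructions to decentralized stabilization have been studied since the 1970s \cite{wang,corfmat}.

Yu, Ho, and Wierman \cite{yu} posed the combined problem of stabilizing an unknown network online, under adversarial disturbances and information constraints. Their algorithm uses state measurements, a known disturbance bound, a known interaction graph, and a convex product set of controllable models. It also needs a reliable link, with a fixed delay, along every physical interaction. They leave time-varying delays for future work.

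One further assumption in \cite{yu} is plainly necessary: each candidate model must be stabilizable under the information constraints when it is known. This raises a basic question. \emph{If feasibility is the only structural assumption, and the network may delay or lose messages, what does it cost not to know the model?} The difficulty is that agents may hold different knowledge of the plant forever, and cannot tell what the others have learned.

\subsection{Contributions}
We determine whether the worst-case cost is singly or doubly exponential in each of the four regimes of Table~\ref{tab}. The upper bounds allow noisy output feedback and an unknown interaction graph. They assume no convexity, controllability, or relation between the physical and communication graphs.

First, with a known disturbance bound, a singly exponential gain is achievable under \emph{every} shift-invariant model of adversarial delays and losses (Theorem~\ref{thm:known}). The key fact is that agents need not agree on a model. It suffices that knowledge grows along every direction of influence (Lemmas~\ref{lem:compose} and~\ref{lem:nested}). Agents restore this order by signaling through the plant, at an amplitude that does not depend on the size of the state (Lemma~\ref{lem:slot}).

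Second, with bounded and possibly time-varying delays, the disturbance bound can be dropped. We obtain input-to-state stability (ISS) with a singly exponential gain on every directed communication graph, connected or not (Theorem~\ref{thm:bounded}).

Third, these two results have no common generalization. With unbounded losses and no disturbance bound, ISS is still achievable (Theorem~\ref{thm:double}), but a doubly exponential gain can be necessary (Theorem~\ref{thm:lower}). The hard instance has one state and switches arbitrarily among finitely many communication graphs, so its link failures are correlated. We are not aware of an earlier doubly exponential lower bound for adaptive control of linear systems.

\begin{table}[h]
\centering
\caption{Worst-case optimal gain. The size $s=n+N+D+\tau+\log(\kappa\gamma)$ is made of the parameters in Section~\ref{sec:setup}, with $D=1$ in the last column.}
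\label{tab}
\begin{tabular}{lcc}
\toprule
 & Bounded delays & Arbitrary delays and losses\\
\midrule
Disturbance bound known & $2^{s^{\Theta(1)}}$ & $2^{s^{\Theta(1)}}$\\
Disturbance bound unknown & $2^{s^{\Theta(1)}}$ & $2^{2^{s^{\Theta(1)}}}$\\
\bottomrule
\end{tabular}
\end{table}

The polynomials in our upper and lower bounds do not match. Our controllers consult a finite list of known-model designs, which we do not compute efficiently. For localizable systems, \cite{yu} states a gain that depends only on neighborhood sizes. We make no such claim, and Proposition~\ref{prop:chain} rules it out in our generality.

\subsection{Related work}
\textbf{Stabilization of unknown systems.} Chen and Hazan \cite{chen} identify a system with large pulses and prove that an exponential cost is necessary. Guarantees without a disturbance bound are given in \cite{hodoyle,ghai} for a single agent. Control by selection of a consistent model is developed in \cite{ho21,yu,yuLTV}, and \cite{ho26} proves it exactly optimal for a scalar problem. Trying candidate controllers in turn as signals grow is a classical idea \cite{nussbaum,martensson,fu}. Lemma~\ref{lem:ladder} is a version of it in which the agents do not coordinate their switches.

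\textbf{Distributed control.} For known models, decomposition into strongly connected subsystems goes back to \cite{corfmat}, and communication through the plant to \cite{witsenhausen,kobayashi}; see \cite{gunduz} for recent work. We use quantitative versions of both ideas for unknown models.

\textbf{Learning distributed controllers.} Classical decentralized adaptive control restricts the strength or structure of the interconnections \cite{ioannou,gavel}. Finite families of models are treated in \cite{aghdam,renganathan}. The closest work to ours is \cite{yu}, from which we take the problem and the use of consistent models.

\textbf{Agreement over lossy links.} Our lower bound uses a chain of indistinguishable executions, as in the coordinated attack problem \cite{halpern}, the electronic mail game \cite{rubinstein}, and lower bounds for approximate consensus \cite{fugger}. We combine it with a device from query learning, in which each observation eliminates only one hypothesis \cite{angluin}.

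\subsection{Notation}
We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, and $[N]=\{1,\dots,N\}$. Logarithms are to base two. For $S\subseteq[N]$, $y_S$ is a subvector and $F_S$ a principal submatrix. Constants in $O(\cdot)$ are absolute.

\section{Preliminaries and problem setup}\label{sec:setup}
The plant $\Theta=(A,B,C)$ is
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
with $x(t)\in\R^n$ and $u(t),y(t)\in\R^N$. Agent $i\in[N]$ reads $y_i$ and applies $u_i$. We put $w(-1)=x(0)$ and
\[e(t)=\max\{\|w(t-1)\|,\|v(t)\|\}.\]

\subsection{Information constraints}
A \emph{schedule} $\sigma$ is a directed graph on $[N]\times\{0,1,\dots\}$ whose arcs $(j,s)\to(i,t)$ satisfy $s\le t$. It contains all arcs $(i,t)\to(i,t+1)$, and its other arcs are the delivered messages. The \emph{view} of agent $i$ at time $t$ is the subgraph induced on the nodes from which $(i,t)$ is reachable, with the reading $y_j(s)$ attached to each node $(j,s)$.

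A \emph{controller} $K$ specifies each $u_i(t)$ as a deterministic function of this view. For fixed $\sigma$ it defines a causal map $K_\sigma:y\mapsto u$. An agent whose view contains $(j,s)$ can reconstruct everything that $j$ had computed by time $s$, so the content of messages is unrestricted.

\begin{definition}[Communication model]
A communication model $\fS$ is a nonempty set of schedules that is closed under deleting the nodes at time $0$ and shifting time back by one. It has \emph{delay at most $D\ge1$} if there is a directed graph $\GC$ on $[N]$ such that, in every $\sigma\in\fS$, all arcs between distinct agents follow edges of $\GC$, and $(i,s+D)$ is reachable from $(j,s)$ for every edge $j\to i$ and every $s$.
\end{definition}

\begin{example}
The delay model of \cite{yu} has $D=1$, and so does the model with no links. Adversarial delays of at most $D$ steps on a fixed graph give delay at most $D$. Arbitrary switching among a set of graphs is a communication model that in general has no delay bound. A subsystem with several inputs and outputs is a set of agents joined by instantaneous arcs.
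\end{example}

\subsection{Stability}
\begin{definition}[Exponential ISS]
A controller is \emph{$(\gamma,\rho)$-stabilizing} for $\Theta$ if, for all $\sigma\in\fS$, all $x(0),w,v$, and all $t$,
\begin{equation}\label{eq:iss}
\max\{\|x(t)\|,\|u(t)\|\}\le\gamma\max_{0\le s\le t}\rho^{t-s}e(s).
\end{equation}
\end{definition}

Fix $\kappa\ge2$, $\gamma\ge1$ and $\rho\in[1/2,1)$. Let $\cP=\cP(\kappa,\gamma,\rho)$ be the set of all plants with $\|A\|,\|B\|,\|C\|\le\kappa$ that have a $(\gamma,\rho)$-stabilizing controller.

\begin{assumption}[Feasibility]\label{as}
The true plant lies in $\cP$. The agents know $n,N,\kappa,\gamma,\rho$ and $\fS$.
\end{assumption}

We write $K^\circ$ for a $(\gamma,\rho)$-stabilizing controller of the true plant. It may be nonlinear and time-varying, and it is unknown to the agents. Put $\tau=1/\log(1/\rho)$ and $\ell=\log(\kappa\gamma)$. Lemmas not proved in the main text are proved in the appendices.

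\begin{lemma}\label{lem:basic}
Let $\sigma\in\fS$.
(a) $K^\circ$ outputs zero at every view of $\sigma$ whose readings are all zero.
(b) For every signal $y$, the controller $K=K^\circ$ satisfies
\begin{equation}\label{eq:growth}
\|K_\sigma(y)(t)\|\le(\kappa\gamma)^{t+1}\max_{s\le t}\|y(s)\|.
\end{equation}
(c) $K^\circ$ is $(2\gamma,\rho)$-stabilizing for every plant whose three matrices are within $1/(8\gamma)$ of $A,B,C$.
\end{lemma}

\subsection{Algorithm preliminaries}
The algorithms use the following constants, with $D=1$ when no delay bound is assumed:
\begin{gather*}
\mu=1+2\kappa,\qquad g=6\kappa^2\gamma,\qquad \Lambda=g^2(3g^2)^N,\qquad L=4n+D,\qquad T_0=2N(N+1)L,\\
H=\big\lceil T_0+2\tau\log(\Lambda\mu^{T_0})\big\rceil,\qquad \varepsilon=(N2^{H+2}\Lambda)^{-1}.
\end{gather*}
Then $H=O(N^2(n+D)\tau\ell)$ and
\begin{equation}\label{eq:H}
\Lambda\mu^{T_0}\rho^H\le\rho^{(H+T_0)/2}.
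\end{equation}
We use two elementary bounds repeatedly. If the state, and the subsequent $u$ and $w$, are bounded by $X$, then the state is bounded by $\mu^tX$ after $t$ steps. Disturbances $w,v$ bounded by $\delta$ change an open-loop reading by at most $\delta\mu^t$ in $t$ steps.

\subsubsection{Preliminaries on finite-horizon loops}
For signals on $\{0,\dots,H\}$ let $\nr{z}=\max_t\rho^{-t}\|z(t)\|$, and use the same symbol for the induced norm. A \emph{model} $F$ is a sequence of $N\times N$ matrices $F[1],\dots,F[H]$, acting by $(Fa)(t)=\sum_{s=1}^tF[s]a(t-s)$. The true model is $G[s]=CA^{s-1}B$. We call $F$ \emph{accurate} if all its entries are within $\varepsilon$ of those of $G$. In that case $\nr{F-G}\le N2^{H+1}\varepsilon=1/(2\Lambda)$.

A causal map $K$ is \emph{$h$-good} for $F$ if, for all $b$ and $v$, the unique solution of
\begin{equation}\label{eq:loop}
y=Fa+v,\qquad a=K(y)+b
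\end{equation}
satisfies $\max\{\nr{a},\nr{y}\}\le h\max\{\nr{b},\nr{v}\}$. Taking $b=v=0$ shows that such a map has $K(0)=0$.

\begin{lemma}\label{lem:good}
(a) If $K$ is $h$-good for $F$ and $\nr{F-F'}\le1/(2h)$, then $K$ is $2h$-good for $F'$.
(b) For every $\sigma\in\fS$, $K^\circ_\sigma$ is $g$-good for every accurate model.
\end{lemma}

\subsubsection{Preliminaries on extrapolation}
Let $\cE_r$ be the set of real sequences that obey a monic linear recurrence of order $r$ whose characteristic roots have modulus at most $\kappa$. By the Cayley--Hamilton theorem, each coordinate of a free response $t\mapsto CA^t\xi$ lies in $\cE_n$.

\begin{lemma}\label{lem:rec}
(a) If $z\in\cE_r$ and $|z(t)|\le\eta$ for $t<r$, then $|z(t)|\le\eta\mu^t$ for all $t$.
(b) From the first $2n$ terms of an unknown $z\in\cE_n$, each given with error at most a known $\eta$, one can estimate every $z(t)$ with error at most $2\eta\mu^t$.
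\end{lemma}

\section{Online stabilization with a known disturbance bound}\label{sec:known}
In this section $\fS$ is arbitrary, and the agents know $W>0$ with $\|w(t)\|,\|v(t)\|\le W$ for $t\ge0$. The initial state is unrestricted.

Each agent keeps a \emph{table}, which records some rows $(F_{ij}[s])_{j\in[N],s\in[H]}$ of a model together with their indices $i$. The entries are multiples of $\varepsilon$ of magnitude at most $\mu^{H+1}$. Number the possible tables $0,\dots,M-1$, so that $\log M=O(N^2H^2\ell)$, and put
\[\eta=\frac{\varepsilon}{10M},\qquad \delta_0=\eta\,\mu^{-6n-H}.\]
Algorithm~\ref{alg:known} alternates between spreading tables and using them. Its components are described below. A step that is undefined, because the hypotheses of our analysis fail, is completed by any fixed rule.

\begin{algorithm}[h]
\caption{Stabilization under arbitrary delays and losses}\label{alg:known}
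Choose units in which $W=\delta_0$. Run PROBE once. Then repeat the following epoch.
\begin{enumerate}\itemsep0pt
\item Run FLOOD.
\item Run CONTROL, with all tables frozen.
\item Each agent adds to its table the frozen tables of all agents from which it received a message sent during step 2. This takes no time.
\end{enumerate}
\end{algorithm}

\subsection{PROBE and FLOOD: Communication through the plant}
A \emph{slot} consists of $L$ steps, numbered from $0$, and belongs to one agent $j$. That agent applies a pulse $\alpha\in[0,1]$ at step $2n-1$. All other inputs in the slot are zero. A \emph{round} consists of $N$ slots, one for each agent.

\begin{lemma}\label{lem:slot}
Suppose $\|w\|,\|v\|\le\delta_0$ during a slot of agent $j$. Whatever the state at the start of the slot, every agent $i$ can estimate $\alpha G_{ij}[s]$ for all $s\in[H]$, with error at most $\eta$, from its own readings.
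\end{lemma}
\begin{proof}
The readings at steps $0,\dots,2n-1$ equal a free response up to error $\delta_0\mu^{2n}$. By Lemma~\ref{lem:rec}(b), agent $i$ can predict that response through step $4n-1$ with error $2\delta_0\mu^{6n-1}$. Subtracting the prediction from the reading at step $2n-1+s$ gives $\alpha G_{ij}[s]$, for $s\in[2n]$, with error at most $2\delta_0\mu^{6n-1}+\delta_0\mu^{4n-1}\le\delta_0\mu^{6n}$. This sequence also lies in $\cE_n$. A second application of Lemma~\ref{lem:rec}(b) extends it to $s\le H$ with error $2\delta_0\mu^{6n+H-1}\le\eta$.
\end{proof}

PROBE is one round with $\alpha=1$. Agent $i$ obtains estimates $z_{ij}[s]$ and rounds them to the nearest multiples $\hat G_{ij}[s]$ of $\varepsilon$. Its initial table is row $i$ of $\hat G$. The model $\hat G$ is accurate, since $\varepsilon/2+\eta\le\varepsilon$.

If $\hat G_{ij}\ne0$, then $|z_{ij}[s]|\ge\varepsilon/2$ for some $s$, and $j$ can send table number $k$ to $i$ by choosing $\alpha=k/M$. Indeed, the resulting estimate $z'$ of $\alpha G_{ij}[s]$ satisfies $|z'-\alpha z_{ij}[s]|\le2\eta$. Hence
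\[\big|Mz'/z_{ij}[s]-k\big|\le4M\eta/\varepsilon<1/2,\]
and rounding recovers $k$.

FLOOD consists of $N$ rounds. Each agent sends its current table in its slot, and agent $i$ adds the rows sent by every $j$ with $\hat G_{ij}\neq0$. At the end, the table $\cT_i$ of agent $i$ is the union of the initial tables of $i$ and of its ancestors in the graph $\{j\to i:\hat G_{ij}\ne0\}$. In particular,
\begin{equation}\label{eq:flood}
\hat G_{ij}\ne0\quad\Longrightarrow\quad\cT_j\subseteq\cT_i.
\end{equation}

\subsection{CONTROL: Consistent models without agreement}
A \emph{design} for a model $F$ is a controller $K$ such that, for every $\sigma\in\fS$, $K_\sigma$ is $g$-good for $F$ and satisfies \eqref{eq:growth} for $t\le H$. For each table $\cT$, fix in advance a model $F^\cT$ that contains the rows of $\cT$ and has a design, and fix such a design $K^\cT$. If no such model exists, let $K^\cT=0$.

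CONTROL occupies a window with times renumbered $0,\dots,H$, and supplies the inputs at times $0,\dots,H-1$. Agent $i$ deletes the earlier nodes from its view. It replaces by zero the readings of every agent whose table differs from its own, and applies $K^{\cT_i}$. This is implementable, since agent $i$ can reconstruct the table of every agent that remains in its view. The shifted schedule, again called $\sigma$, lies in $\fS$.

A set $I\subseteq[N]$ is \emph{closed} for $(F,\sigma)$ if $F_{ij}=0$ for all $i\in I$, $j\notin I$, and no arc within the window goes from an agent outside $I$ to an agent in $I$. For a causal map $K$, let $K|_S$ send $y_S$ to the $S$-coordinates of $K(y)$, where $y$ is $y_S$ extended by zero. A \emph{group} is a maximal set of agents with the same table. A group $S$ with table $\cT$ thus applies $K^\cT_\sigma|_S$.

\begin{lemma}[Restriction]\label{lem:restrict}
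Let $K$ be a controller such that $K_\sigma$ is $g$-good for $F$. If $I$ and $S$ are disjoint, and $I$ and $I\cup S$ are closed for $(F,\sigma)$, then $K_\sigma|_S$ is $g$-good for $F_S$.
\end{lemma}

The next lemma allows the restricted controllers to come from unrelated models. Its constant does not depend on $H$, even though the couplings between blocks may be unstable.

\begin{lemma}[Composition]\label{lem:compose}
Let $\Theta\in\cP$, $\sigma\in\fS$, and let $F$ be accurate. Let $S_1,\dots,S_r$ partition $[N]$, with every $S_1\cup\dots\cup S_l$ closed for $(F,\sigma)$. If each $K^l$ is $g$-good for $F_{S_l}$, then the feedback $u_{S_l}=K^l(y_{S_l})$ on \eqref{eq:plant} gives
\[\max\{\|x(t)\|,\|u(t)\|\}\le\Lambda\max_{s\le t}\rho^{t-s}e(s)\qquad(0\le t\le H).\]
\end{lemma}

\begin{lemma}[Nested tables]\label{lem:nested}
Suppose that $\hat G$ has a design, and that each $\cT_i$ consists of rows of $\hat G$ and includes row $i$. Suppose that $\cT_j\subseteq\cT_i$ whenever $\hat G_{ij}\neq0$ or an arc within the window goes from $j$ to $i$. List the groups $S_1,\dots,S_r$ by nondecreasing table size. Then every $S_1\cup\dots\cup S_l$ is closed for $(\hat G,\sigma)$, and the map prescribed for $S_l$ is $g$-good for $\hat G_{S_l}$.
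\end{lemma}
\begin{proof}
A coupling or arc between different groups leads to a strictly larger table, which gives the first claim. Let $S$ be a group with table $\cT$, and put $I=\{i:\cT_i\subsetneq\cT\}$. Both $I$ and $I\cup S$ are closed for $(\hat G,\sigma)$. The model $F^\cT$ exists, because $\hat G$ is a candidate. All rows indexed by $I\cup S$ belong to $\cT$, so they are the same in $F^\cT$ and $\hat G$. Both sets are therefore closed for $(F^\cT,\sigma)$, and $F^\cT_S=\hat G_S$. Apply Lemma~\ref{lem:restrict}.
\end{proof}

\subsection{Stability guarantee}
\begin{theorem}\label{thm:known}
Under Assumption~\ref{as}, let $\fS$ be any communication model, and let $\|w(t)\|,\|v(t)\|\le W$ for $t\ge0$, with $W$ known. For every schedule in $\fS$ and every $x(0)$, Algorithm~\ref{alg:known} guarantees
\[\max\{\|x(t)\|,\|u(t)\|\}\le\Gamma\big(\rho^{t/2}\|x(0)\|+W\big),\qquad \log\Gamma=O(N^6n^2\tau^2\ell^3).\]
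\end{theorem}
\begin{proof}
Lemma~\ref{lem:slot} holds for all states, so all transmissions are decoded correctly and all tables consist of rows of $\hat G$. By Lemmas~\ref{lem:basic}(b) and~\ref{lem:good}(b), $K^\circ$ is a design for $\hat G$.

Call an epoch \emph{bad} if an arc within its CONTROL window goes from $j$ to $i$ with $\cT_j\not\subseteq\cT_i$. Step 3 then enlarges $\cT_i$, so there are at most $N^2$ bad epochs.

An epoch lasts $T=N^2L+H\le T_0+H$ steps. Let $\xi_k$ be the maximum of $1$ and the norm of the state at the start of epoch $k\ge0$. Then $\xi_0\le\mu^{T_0}\max\{1,\|x(0)\|\}$, and the state is bounded by $\mu^{T_0}\xi_k$ during FLOOD. If the epoch is not bad, \eqref{eq:flood} lets us apply Lemmas~\ref{lem:nested} and~\ref{lem:compose}. Together with \eqref{eq:H} and $\Lambda\delta_0\le1$, they give
\[\xi_{k+1}\le\max\{\Lambda\rho^H\mu^{T_0}\xi_k,1\}\le\max\{\rho^{T/2}\xi_k,1\}.\]

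In any epoch, if $X\ge1$ bounds the states so far in the CONTROL window, then \eqref{eq:growth} bounds the current input by $(\kappa\gamma)^H\mu X$. The next state is then bounded by $(\kappa\gamma)^H\mu^2X$. Hence $\xi_{k+1}$, and all states and inputs of epoch $k$, are bounded by $Q\xi_k$, where $Q=\mu^{T_0}((\kappa\gamma)^H\mu^2)^H$. By induction,
\[\xi_k\le(Q\rho^{-T/2})^{N^2}\max\{\rho^{kT/2}\xi_0,1\}.\]
Since $\log Q=O(H^2\ell)$, the state and input at time $t$ are at most $2^{O(N^2H^2\ell)}(\rho^{t/2}\|x(0)\|+1)$. Finally, $1=W/\delta_0$ and $\log(1/\delta_0)=O(N^2H^2\ell)$. Substituting the bound on $H$ completes the proof.
\end{proof}

\section{Online stabilization without a disturbance bound}\label{sec:unknown}
An ISS controller must stay at rest until it sees a signal, and it has no given scale at which to probe. We first reduce ISS to a problem at a single scale. We then show how to start PROBE and FLOOD only where they are needed.

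\subsection{LADDER: From one scale to all scales}
Let $0<\delta\le1\le U$. A controller is \emph{$(\delta,U)$-quiet} if its outputs are bounded by $U$ and vanish at all views whose readings are bounded by $\delta$. It \emph{holds} $\Theta$ if $\sup_se(s)\le\delta$ implies $\sup_t\|x(t)\|\le U$ for every $\sigma\in\fS$.

\begin{lemma}\label{lem:ladder}
Let $\pi^0,\dots,\pi^{m-1}$ be $(\delta,U)$-quiet, and put $R=\mu U/\delta$. There is one controller that is $(R^{m+1},1)$-stabilizing for every plant with $\|A\|,\|B\|,\|C\|\le\kappa$ that is held by some $\pi^j$.
\end{lemma}
\begin{proof}
Let $Y$ be the largest magnitude of a reading in an agent's view. If $Y=0$, the agent outputs zero. Otherwise its \emph{level} is the largest integer $k$ with $\delta R^k<Y$. It divides all readings by $R^k$, evaluates $\pi^{k\bmod m}$, and multiplies the result by $R^k$.

Suppose that $\pi^j$ holds $\Theta$ and that $e(s)\le E$ for all $s$, with $E>0$. Let $k^*$ be the least integer congruent to $j$ modulo $m$ with $2E\le\delta R^{k^*}$. Measure all signals in units of $R^{k^*}$, so that $e(s)\le\delta/2$.

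We prove $\|x(t)\|\le U$ by induction. It holds at time $0$. If it holds through time $t$, all readings so far are bounded by $\mu U=\delta R$, so no level exceeds $k^*$. An agent at level $k^*$ applies $\pi^j$. Any other agent has a view at which $\pi^j$ vanishes, and its actual output is bounded by $U/R$. The deviation from $\pi^j$ therefore acts as an additional disturbance of size at most $\kappa U/R\le\delta/2$. Since $\pi^j$ holds $\Theta$, we get $\|x(t+1)\|\le U$.

The inputs are also bounded by $U$. In the original units this bound is $UR^{k^*}\le2UR^mE/\delta\le R^{m+1}E$. By causality, only $e(0),\dots,e(t)$ matter at time $t$.
\end{proof}

Decay follows from the classical device of exponential weighting. Put $\lambda=\sqrt\rho$, and multiply $x(t),u(t),y(t),v(t)$ and $w(t-1)$ by $\lambda^{-t}$. The plant becomes $(A/\lambda,B/\lambda,C)$, and \eqref{eq:iss} with any rate $\rho'$ becomes \eqref{eq:iss} with rate $\rho'/\lambda$. Thus a $(\Gamma,1)$-stabilizing controller for $\cP(2\kappa,\gamma,\sqrt\rho)$ yields a $(\Gamma,\sqrt\rho)$-stabilizing controller for $\cP(\kappa,\gamma,\rho)$. This change at most doubles $\tau$ and $\ell$. It therefore suffices below to construct $(\Gamma,1)$-stabilizing controllers for an arbitrary class $\cP$.

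\subsection{WAKE: Deciding who takes part}
Assume that $\fS$ has delay at most $D$. Put
\[T=T_0+H,\quad U=\Lambda\mu^{T_0},\quad J=NU\mu^{3n+T},\quad\theta_r=\tfrac{\varepsilon}{4}J^{r-N-1},\quad\delta=\min\{\delta_0,\theta_1\mu^{-T}\}.\]

\begin{algorithm}[h]
\caption{A quiet controller for bounded delays}\label{alg:quiet}
Repeat the following epoch of $T$ steps, discarding all earlier data. Every agent starts asleep, and a sleeping agent always applies zero.
\begin{enumerate}\itemsep0pt
\item WAKE has rounds $0,\dots,N$. At the start of round $r\ge1$, an agent wakes if one of its own readings has exceeded $\theta_r$ in magnitude, or if an in-neighbor in $\GC$ woke in an earlier round. It applies the pulse $\alpha=1$ in its slot of that round only.
\item Run PROBE. Sleeping agents compute their rows too.
\item Run FLOOD. In addition, at the end of each slot of agent $j$, its out-neighbors in $\GC$ add the table that $j$ held at the start of the slot. Sleeping agents keep tables too.
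\item Run CONTROL, with inputs clipped to $[-U,U]$.
\end{enumerate}
\end{algorithm}

The information used in steps 1 and 3 arrives in time because $L\ge D$. An awake agent has a reading larger than $\theta_1\ge\delta$ somewhere in its view. Hence Algorithm~\ref{alg:quiet} is $(\delta,U)$-quiet. The increasing thresholds ensure that the agents left asleep are almost unaffected by the others.

\begin{lemma}\label{lem:wake}
Suppose $\|w\|,\|v\|\le\delta$ during an epoch, and let $Z$ be the set of agents that never wake. No edge of $\GC$ enters $Z$ from outside. Moreover, for $i\in Z$ and $j\notin Z$,
\[|G_{ij}[s]|\le\varepsilon/4\quad(s\le H),\qquad|y_i(t)|\le\varepsilon/4\quad(t\le T).\]
\end{lemma}

\subsection{Stability guarantee}
\begin{theorem}\label{thm:bounded}
If $\fS$ has delay at most $D$, there is one controller that is $(\Gamma,\sqrt\rho)$-stabilizing for every plant in $\cP$, with
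\[\log\Gamma=O\big(N^6(n+D)^2\tau^2\ell^3\big).\]
\end{theorem}
\begin{proof}
We show that Algorithm~\ref{alg:quiet} holds every $\Theta\in\cP$. Lemma~\ref{lem:ladder} with $m=1$ and exponential weighting then give the result, because $\log(\mu U/\delta)=O(N^2H^2\ell)$. Consider an epoch with $\|x(0)\|\le1$ and $\|w\|,\|v\|\le\delta$. It suffices to prove that $\|x(t)\|\le U$ throughout and $\|x(T)\|\le1$. Up to the start of CONTROL we have $\|x(t)\|\le\mu^{T_0}$.

By Lemma~\ref{lem:slot}, the columns of $\hat G$ outside $Z$ are within $\varepsilon$ of those of $G$, and the columns in $Z$ are zero. By Lemma~\ref{lem:wake} and $\varepsilon/4+\eta<\varepsilon/2$, the rows in $Z$ are zero as well. Let $F$ be $\hat G$ with its columns in $Z$ replaced by those of $G$. Then $F$ is accurate, and $Z$ is closed for $(F,\sigma)$ for every $\sigma\in\fS$.

The model $\hat G$ is the direct sum of $F_{[N]\setminus Z}$ and a zero block. Consider $K^\circ$ with the readings of $Z$ replaced by zero. It outputs zero on $Z$ and satisfies \eqref{eq:growth}. By Lemmas~\ref{lem:good}(b) and~\ref{lem:restrict}, it is a design for $\hat G$.

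Sleeping agents have no outgoing couplings in $\hat G$, so FLOOD does not need their pulses. After step 3, the tables are nested along all couplings of $\hat G$ and all edges of $\GC$. Lemma~\ref{lem:nested} applies. The tables of agents in $Z$ contain only rows in $Z$, so no group mixes sleeping and awake agents.

Form a partition with $Z$ first, followed by the awake groups in order of table size. Its initial unions are closed for $(F,\sigma)$. Each awake group $S$ is prescribed a $g$-good map for $\hat G_S=F_S$. To $Z$ we assign $K^\circ_\sigma|_Z$, which is $g$-good for $F_Z$ by Lemma~\ref{lem:restrict}.

Now replace the noise on $Z$ in the window by $v_Z-y_Z$, computed along the actual run. Its size is at most $\delta+\varepsilon/4\le\varepsilon$. With this noise, $Z$ reads zero and outputs zero. The closed loop of Lemma~\ref{lem:compose} therefore has the same states and inputs as the actual run until an input is clipped. That lemma bounds its states and inputs by $\Lambda\mu^{T_0}=U$, so no input is clipped. It also gives $\|x(T)\|\le\Lambda\max\{\rho^H\mu^{T_0},\varepsilon\}\le1$.
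\end{proof}

Without a delay bound, the adversary can hold back the messages on which WAKE relies. One can still enumerate models, at a much higher cost.

\begin{theorem}\label{thm:double}
For every communication model there is one controller that is $(\Gamma,\sqrt\rho)$-stabilizing for every plant in $\cP$, with
\[\log\log\Gamma=O\big(n(n+N)\log(\kappa\gamma(n+N))\big).\]
\end{theorem}
\begin{proof}
Cover the entries of $(A,B,C)$ by at most $(17\kappa\gamma(n+N))^{n^2+2nN}$ cubes of side $1/(8\gamma(n+N))$. In each cube that meets $\cP$, choose a plant of $\cP$ and a $(\gamma,\rho)$-stabilizing controller for it. By Lemma~\ref{lem:basic}(c), this controller has gain $2\gamma$ on the whole cube.

Modify it by replacing readings of magnitude at most $1$ by zero and clipping its outputs at $4\gamma$. By Lemma~\ref{lem:basic}(a), the result is $(1,4\gamma)$-quiet. If $\sup_se(s)\le1$, the replacement raises the effective noise to at most $2$. States and inputs then stay within $4\gamma$, and clipping never acts. So the modified controller holds every plant in its cube. Apply Lemma~\ref{lem:ladder} and exponential weighting.
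\end{proof}

\section{Lower bounds}
\subsection{An exponential gain is necessary}
The following example gives the lower bound in the three singly exponential entries of Table~\ref{tab}.

\begin{proposition}\label{prop:chain}
Let $n=N$ and let there be no links. For every controller and every $W>0$, some plant in $\cP(2,12,1/2)$ has a run with $\|x(0)\|=W$, $w=v=0$ and $\|x(N-1)\|\ge2^{N-1}W$.
\end{proposition}
\begin{proof}
Take $C=I$, $x_1(t+1)=w_1(t)$, and $x_{i+1}(t+1)=a_ix_i(t)+u_i(t)+w_{i+1}(t)$ with $a_i=\pm2$ for $i<N$. The law $u_i=-a_iy_i$, $u_N=0$ gives $x_{i+1}(t+1)=w_{i+1}(t)-a_iv_i(t)$, so it is $(12,1/2)$-stabilizing. Start from $x(0)=(W,0,\dots,0)$. The signals $x_i$ and $u_i$ depend only on $a_1,\dots,a_{i-1}$. We can therefore choose the signs in turn so that $|x_{i+1}(i)|\ge2|x_i(i-1)|$.
\end{proof}

\subsection{A doubly exponential gain is necessary}
The next bound holds even if the inputs are unrestricted, no decay is required, and any additive constant is allowed.

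\begin{theorem}\label{thm:lower}
Let $q\ge2$, $n=1$ and $N=4q+3$. There are a communication model, given by arbitrary switching among finitely many graphs, and a finite set of plants in $\cP(2^{q+1},4^{q+2},1/2)$ with the following property. Suppose that one controller satisfies
\[\sup_t|x(t)|\le\Gamma\sup_se(s)+\beta\]
for all these plants, all schedules and all $x(0),w,v$, with $\beta$ finite. Then $\Gamma\ge2^{2^q-2}$.
\end{theorem}

On the same instances, Theorem~\ref{thm:known} gives the gain $2^{O(q^9)}$ once a disturbance bound is known.

In the construction, two agents must decide which of them cancels the state. They can do so if they may ignore any one of exponentially many message patterns. The plant determines which pattern is covered by other agents, and the two cannot find out which one it is.

\begin{proof}
\textbf{Agents and plants.} Put $\kappa=2^{q+1}$ and $m=2^q-1$. For $d\in[m]$, let $d_1,\dots,d_q$ be its binary digits. The agents are one sensor, two actuators $\sa$ and $\sbb$, helpers $h_{k,p}$ for $k\in[q]$ and $p\in\{0,1\}$, and $2q$ beacons. The entry of $C$ is $1$ for the sensor and $0$ for all others. For $\omega\in[m]$, plant $\omega$ is
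\[x(t+1)=\kappa x(t)+u_\sa(t)+u_\sbb(t)+\sum_{k=1}^qu_{h_{k,1-\omega_k}}(t)+w(t).\]

\textbf{Schedules.} The sensor and the beacons receive no messages. Any other agent can be \emph{told} a string of $2q$ bits, by giving it arcs from the corresponding subset of beacons. At each time the adversary picks $c,d\in[m]$ with $c\ne d$, which determine the following instantaneous arcs.
\begin{itemize}\itemsep0pt
\item Agent $\sa$ is told $\lfloor c/2\rfloor$, and hears the sensor unless $c=1$.
\item Agent $\sbb$ is told $\lceil c/2\rceil$, and hears the sensor unless $c=m$.
\item Each helper $h_{k,d_k}$ is told $(c,d)$ and hears the sensor. The other helpers receive nothing.
\end{itemize}

\textbf{Each plant is feasible.} Let $y=x+v$ denote the sensor's reading. Agent $\sa$ knows the even member of $\{c-1,c\}$, and applies $-\kappa y(t)$ if that number is at least $\omega$. Agent $\sbb$ knows the odd member, and applies $-\kappa y(t)$ if that number is less than $\omega$. Otherwise they apply zero. Agent $\sa$ never acts when $c=1$, and $\sbb$ never acts when $c=m$, so these rules are implementable.

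If $c\ne\omega$, exactly one of the two acts, and the helpers apply zero. If $c=\omega$, both act or neither does. In that case $d\neq\omega$, so there is a least $k$ with $d_k\ne\omega_k$. The helper $h_{k,d_k}$ affects the plant, and it knows $c$, $d$ and $y(t)$. It applies $\pm\kappa y(t)$ to make the total input $-\kappa y(t)$.

In all cases $x(t+1)=w(t)-\kappa v(t)$. Thus \eqref{eq:iss} holds with $\rho=1/2$ and $\gamma=\kappa(2+2\kappa)\le4^{q+2}$.

\textbf{Every short word must be handled.} Fix a controller as in the statement. Put $T=m-1$, take $x(0)=X>0$, and set all measurement noise to zero. Let $c=(c(0),\dots,c(T-1))\in[m]^T$ be any word. Some $\omega\in[m]$ does not occur in it. Use plant $\omega$ and the schedule that starts with the pairs $(c(t),\omega)$.

For $t<T$, the helpers that affect this plant receive nothing and read zero. Their outputs are fixed numbers that do not depend on $X$. Choose $w(t)$ to cancel them for $t<T$, and $w(t)=0$ afterwards. Then $|w(t)|\le W_0$ for a constant $W_0$ that is independent of $X$ and $c$. The resulting state $x^c$ obeys
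\[x^c(t+1)=\kappa x^c(t)+u^c_\sa(t)+u^c_\sbb(t)\qquad(t<T).\]
The views of $\sa$ and $\sbb$ do not involve $\omega$. By induction, for fixed $X$, the state $x^c(t)$ depends only on the first $t$ letters of $c$, and the two inputs at time $t$ depend only on the first $t+1$ letters.

\textbf{An alternating sum.} Give a word the sign $\chi(c)=\prod_s(-1)^{c(s)+1}$, and put
\[\Sigma_t=\sum_{c\in[m]^t}\chi(c)\,x^c(t),\qquad\Sigma_0=X.\]
Since $m$ is odd, the signs of the $m$ letters sum to $1$. Hence
\[\Sigma_{t+1}=\kappa\Sigma_t+\sum_{c\in[m]^{t+1}}\chi(c)\big(u^c_\sa(t)+u^c_\sbb(t)\big).\]

For a word $c\in[m]^{t+1}$ other than $(1,\dots,1)$, let $s$ be the last position with $c(s)\ne1$. Exchange that letter with its partner in the pairing $\{2,3\},\{4,5\},\dots,\{m-1,m\}$. This is an involution, and it reverses the sign. It leaves all arcs into $\sa$ unchanged. The last message from the sensor to $\sa$ is at time $s$, and it reveals only $x^c(0),\dots,x^c(s)$, which do not depend on $c(s)$. So the view of $\sa$ at time $t$ is unchanged, and the paired terms of $u_\sa$ cancel. Only the word $(1,\dots,1)$ remains. There $\sa$ has never heard the sensor, so its input does not depend on $X$.

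The same argument applies to $\sbb$, with the last position where $c(s)\ne m$ and the pairing $\{1,2\},\dots,\{m-2,m-1\}$. Therefore $\Sigma_T=\kappa^TX+\beta_0$, with $\beta_0$ independent of $X$.

The sum $\Sigma_T$ has $m^T$ terms. For $X\ge W_0$, each is at most $\Gamma X+\beta$ in magnitude. Letting $X\to\infty$ gives $\Gamma\ge(\kappa/m)^T\ge2^{m-1}$.
\end{proof}

\section{Concluding remarks}
Feasibility with a known model suffices for online stabilization under every shift-invariant model of adversarial delays and losses. A bound on either the disturbances or the delays keeps the gain singly exponential. With neither, the worst-case gain is doubly exponential. We do not know whether the lower bound persists when links fail independently, or what the sharp polynomial exponents are. It is also open whether the singly exponential gains can be attained in polynomial time.

\begin{thebibliography}{99}\small\itemsep0pt
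\bibitem{aghdam} A. G. Aghdam and E. J. Davison. Pseudo-decentralized switching control. \emph{Automatica} 39, 2003.
\bibitem{angluin} D. Angluin. Queries and concept learning. \emph{Machine Learning} 2, 1988.
\bibitem{gunduz} G. Chen and D. G\"und\"uz. The control plant as a communication channel: Implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.
\bibitem{chen} X. Chen and E. Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021.
\bibitem{corfmat} J.-P. Corfmat and A. S. Morse. Decentralized control of linear multivariable systems. \emph{Automatica} 12, 1976.
\bibitem{fu} M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control} 31, 1986.
\bibitem{fugger} M. F\"ugger, T. Nowak, and M. Schwarz. Tight bounds for asymptotic and approximate consensus. \emph{J. ACM} 68, 2021.
\bibitem{gavel} D. T. Gavel and D. D. \v{S}iljak. Decentralized adaptive control: Structural conditions for stability. \emph{IEEE Trans. Automat. Control} 34, 1989.
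\bibitem{ghai} U. Ghai, X. Chen, E. Hazan, and A. Megretski. Robust online control with model misspecification. \emph{L4DC}, 2022.
\bibitem{halpern} J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. \emph{J. ACM} 37, 1990.
\bibitem{ho26} D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.
\bibitem{hodoyle} D. Ho and J. Doyle. Robust model-free learning and control without prior knowledge. arXiv:2010.00204, 2020.
\bibitem{ho21} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. \emph{AISTATS}, 2021.
\bibitem{ioannou} P. A. Ioannou. Decentralized adaptive control of interconnected systems. \emph{IEEE Trans. Automat. Control} 31, 1986.
\bibitem{kobayashi} H. Kobayashi, H. Hanafusa, and T. Yoshikawa. Controllability under decentralized information structure. \emph{IEEE Trans. Automat. Control} 23, 1978.
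\bibitem{martensson} B. M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.} 6, 1985.
\bibitem{nussbaum} R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. \emph{Systems Control Lett.} 3, 1983.
\bibitem{renganathan} V. Renganathan, A. Rantzer, and O. Kjellqvist. Distributed adaptive control for uncertain networks. arXiv:2310.17364, 2023.
\bibitem{rubinstein} A. Rubinstein. The electronic mail game: Strategic behavior under ``almost common knowledge''. \emph{Amer. Econ. Rev.} 79, 1989.
\bibitem{wang} S.-H. Wang and E. J. Davison. On the stabilization of decentralized control systems. \emph{IEEE Trans. Automat. Control} 18, 1973.
\bibitem{witsenhausen} H. S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control} 6, 1968.
\bibitem{yuLTV} J. Yu, V. Gupta, and A. Wierman. Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878, 2023.
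\bibitem{yu} J. Yu, D. Ho, and A. Wierman. Online adversarial stabilization of unknown networked systems. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 7(1), Article 26, 2023. arXiv:2203.02630.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:setup}}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Such a view occurs in the run with $e\equiv0$, in which \eqref{eq:iss} forces $x=0$ and $u=0$.

(b) Put $u=K^\circ_\sigma(y)$. The run with $x(0)=0$, $w=-Bu$ and $v=y$ has state zero and input $u$. By \eqref{eq:iss},
\[\|u(t)\|\le\gamma\max\Big\{\max_{s\le t}\|y(s)\|,\ \kappa\max_{s<t}\|u(s)\|\Big\},\]
and \eqref{eq:growth} follows by induction.

(c) A run of the perturbed plant is a run of $\Theta$ with disturbances $w+\Delta A\,x+\Delta B\,u$ and $v+\Delta C\,x$. Let $X$ and $E$ be the maxima over $s\le t$ of $\rho^{-s}\max\{\|x(s)\|,\|u(s)\|\}$ and $\rho^{-s}e(s)$. Since $\rho\ge1/2$, we have $X\le\gamma(E+4X/(8\gamma))$. Hence $X\le2\gamma E$.
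\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Put $E=\max\{\nr b,\nr v\}$.

(a) A solution of \eqref{eq:loop} for $F'$ is a solution for $F$ with noise $v+(F'-F)a$. Hence $\max\{\nr a,\nr y\}\le hE+\nr a/2$, which gives the claim.

(b) The loop for $G$ and $K^\circ_\sigma$ is the run of \eqref{eq:plant} with $x(0)=0$ and $w=Bb$. There $\nr x,\nr u\le2\kappa\gamma E$, so $\nr a,\nr y\le3\kappa^2\gamma E=gE/2$. Apply (a) with $h=g/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
(a) Let $\lambda_1,\dots,\lambda_r$ be the characteristic roots. Put $f_0=z$ and $f_i(t)=f_{i-1}(t+1)-\lambda_if_{i-1}(t)$. Then $f_r=0$, and $|f_i(0)|\le(1+\kappa)^i\eta$ for $i<r$. Since $f_i(t+1)=\lambda_{i+1}f_i(t)+f_{i+1}(t)$, induction on $t$ gives $|f_i(t)|\le(1+\kappa)^i\mu^t\eta$.

(b) By a fixed rule, choose $\hat z\in\cE_n$ that fits the data within $\eta$. One exists, since $z$ fits. Then $z-\hat z\in\cE_{2n}$, and its first $2n$ terms are bounded by $2\eta$. Apply (a).
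\end{proof}

\section{Proofs for Section~\ref{sec:known}}
\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Extend $b_S$ and $v_S$ by zero, and solve \eqref{eq:loop} for $F$ and $K_\sigma$. Suppose that $a_I$ vanishes before time $t$. Since $I$ is closed, $y_I$ vanishes through time $t$. The views of agents in $I$ then contain only zero readings, and $K_\sigma(0)=0$ gives $a_I(t)=0$. So $a_I=y_I=0$. Since $I\cup S$ is closed, it follows that $y_S=F_Sa_S+v_S$ and $a_S=K_\sigma|_S(y_S)+b_S$. The bound for the full loop applies to these coordinates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Let $K'$ be the combined feedback, and put $g_1=(3g^2)^N$.

\emph{Step 1: $K'$ is $g_1$-good for $F$.} Let $(a,y)$ solve \eqref{eq:loop} for $F$ and $K'$. Put $X_l=(3g^2)^l\max\{\nr b,\nr v\}$. We show by induction that $a$ and $y$ are bounded by $X_l$ on $S_1\cup\dots\cup S_l$. Write $I=S_1\cup\dots\cup S_{l-1}$ and $S=S_l$.

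Let $(a^\circ,y^\circ)$ solve the loop for $F$ and $K^\circ_\sigma$, with disturbances $b^\circ_I=a_I$ and $v^\circ_I=v_I-y_I$, both zero outside $I$. By Lemma~\ref{lem:good}(b), $\nr{a^\circ},\nr{y^\circ}\le2gX_{l-1}$.

Since $I$ is closed, $v^\circ_I=-F_Ia_I$. If $a^\circ_I=a_I$ before time $t$, then $y^\circ_I=0$ through time $t$, and Lemma~\ref{lem:basic}(a) gives $a^\circ_I(t)=a_I(t)$. Thus $a^\circ_I=a_I$. Since $I\cup S$ is closed, subtraction gives
\[y_S=F_S(a_S-a^\circ_S)+(v_S+y^\circ_S),\qquad a_S-a^\circ_S=K^l(y_S)+(b_S-a^\circ_S).\]
This is the loop for $F_S$ and $K^l$, with disturbances bounded by $(2g+1)X_{l-1}$. Therefore
\[\nr{y_S},\nr{a_S}\le\big(g(2g+1)+2g\big)X_{l-1}\le X_l.\]
This completes the induction. By Lemma~\ref{lem:good}(a), $K'$ is also $2g_1$-good for $G$.

\emph{Step 2: inputs and outputs.} Let $(x,u,y)$ be a run of the plant under $K'$, and put $E=\max_{s\le H}\rho^{-s}e(s)$. Let $(u^\circ,y^\circ)$ now denote the run under $K^\circ_\sigma$ with the same $x(0),w,v$. Then $\nr{u^\circ},\nr{y^\circ}\le2\kappa\gamma E$. By linearity of the plant,
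\[y=G(u-u^\circ)+y^\circ,\qquad u-u^\circ=K'(y)-u^\circ.\]
Step 1 gives $\nr y,\nr u\le6\kappa\gamma g_1E$.

\emph{Step 3: the state.} Run $K^\circ$ from $x(0)$ with disturbance $w+Bu$ and noise $v-y=-Cx$. By induction on time, it reads zero, outputs zero, and has state $x$. Hence \eqref{eq:iss} gives
\[\nr x\le\gamma\max\{E+2\kappa\nr u,\ E+\nr y\}\le13\kappa^2\gamma^2g_1E\le\Lambda E.\]
Also $\nr u\le\Lambda E$. To obtain the stated bound at time $t$, set to zero the disturbances that enter $e(s)$ for $s>t$. This changes neither $x(t)$ nor $u(t)$.
\end{proof}

\section{Proofs for Section~\ref{sec:unknown}}
\begin{proof}[Proof of Lemma~\ref{lem:wake}]
Assume $Z\ne\emptyset$. Then in some round $r\in[N]$ no agent wakes. Let $Z'$ be the set of agents asleep in that round, and put $\theta=\theta_r$. No edge enters $Z'$ from outside, since its head would have woken in round $r$.

Fix $i\in Z'$. Let $\bar y$ be the output produced by the same initial state and inputs with $w=v=0$. Throughout the epoch, $|y_i-\bar y_i|\le\delta\mu^T\le\theta$. Hence $|\bar y_i|\le2\theta$ before round $r$. No input is applied in round $0$, so Lemma~\ref{lem:rec}(a) gives
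\[|(CA^tx(0))_i|\le2\theta\mu^t\qquad(t\ge0).\]

Each $j\notin Z'$ applied a unit pulse in a slot before round $r$. By Lemma~\ref{lem:rec}(a), the free part of $\bar y_i$ in that slot is bounded by $2\theta\mu^{3n-1}$ through step $3n-1$. Hence $|G_{ij}[s]|\le2\theta+2\theta\mu^{3n-1}\le\theta\mu^{3n}$ for $s\in[n]$. Applying the lemma again,
\[|G_{ij}[s]|\le\theta\mu^{3n+s-1}\qquad(s\ge1).\]

All inputs are bounded by $U$. So for every $t\le T$ such that no agent of $Z'$ has acted before $t$,
\[|y_i(t)|\le\theta+2\theta\mu^t+NU\theta\mu^{3n}\sum_{s=1}^t\mu^{s-1}\le NU\mu^{3n+t}\theta\le J\theta.\]
Now $J\theta\le\theta_{r'}$ for every $r'>r$. Thus the first agent of $Z'$ to wake could be triggered neither by a reading nor by an in-neighbor. It follows that $Z=Z'$. Both asserted bounds follow from $J\theta\le\varepsilon/4$.
\end{proof}

\end{document}
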